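\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wb}{\overline{\mathbf{w}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\fb}{\overline{f}}
\newcommand{\muF}{\mu^{\mathsf F}}
\newcommand{\muG}{\mu^{\mathsf G}}
\newcommand{\muH}{\mu^{\mathsf H}}
\newcommand{\gF}{\gamma^{\mathsf F}}
\newcommand{\gFb}{\overline{\gamma}^{\mathsf F}}
\newcommand{\sigb}{\overline{\sigma}}
\newcommand{\tL}{\tau^{\mathsf L}}
\newcommand{\tG}{\tau^{\mathsf G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rms}[1]{\left\Vert #1\right\Vert_{\mathsf{rms}}}
\allowdisplaybreaks

\begin{document}
\title{Convergence of Hierarchical Nested Personalized Federated Learning: A Single-Recursion Approach}
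\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Wang, Hosseinalipour, Gorlatova, Brinton, and Chiang for hierarchical nested personalized federated learning ({\tt HN-PFL}). We give a short, self-contained proof with three parts: (i) a \textit{product decomposition} of the meta-gradient, (ii) \textit{one scalar recursion} for the whole hierarchy, and (iii) the descent inequality for \textit{inexact gradients}. The original statement needs a correction, as we show by counterexample. Under the two conventions implicit in its proof, we obtain the original bound, with the same constants and step-size range, whenever the inter-swarm variability constant is at least $4^{-\tau}$ times the mean intra-swarm one, where $\tau$ is the number of steps between global aggregations. Raising the constant to this floor makes the bound valid in every case, whereas a floor of $9^{-\tau}$ does not. The proof also gives a sharper bound, which holds for step sizes six times as large.
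\end{abstract}

\section{Introduction}
\noindent Personalized federated learning trains a shared model that each participant can adapt to its own data with one gradient step~\cite{finn,fallah}. Wang \textit{et al.}~\cite{source} extended this method to swarms of unmanned aerial vehicles (UAVs). In their algorithm, {\tt HN-PFL}, workers take stochastic meta-gradient steps, each swarm averages its workers' models frequently, and the core network averages across swarms less frequently. Their main result~\cite[Thm.~1]{source} bounds the average squared gradient of the global meta-function by an explicit quantity $\Xi$, which then enters the objective of their resource allocation problem.

We give a simpler proof of this bound. The idea is to follow one error: the root mean square difference between the direction a worker uses and its exact meta-gradient at the network average. This error controls both how fast the workers separate and how much the objective decreases.

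\subsection{Motivations}
\textbf{Length of the existing argument:}
The proof in~\cite{source} sets up one recursion for the spread within swarms and another for the spread between swarms. Each comes from splitting a squared norm into four terms and splitting one of these into three more. The descent step then estimates an inner product and a second moment separately, and the lemmas on meta-gradients are deferred to~\cite{fallah}. We need one recursion, with a two-line derivation, and we prove the lemmas as well.

\textbf{Validity of the existing statement:}
Read literally, \cite[Thm.~1]{source} is false, so it cannot be proved without a change. Swarms with the same average loss can have different average meta-functions, which invalidates the second half of~\cite[Lemma~2]{source}. The conclusion is affected only when both the inter-swarm variability and the sampling noise are exponentially small compared with the intra-swarm variability. We prove the original inequality everywhere outside this regime, and a corrected one inside it. The proof in~\cite{source} also tacitly uses a bound on the inner step size and a fixed objective. We state both conventions and show that neither can be dropped.

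\subsection{Related Work}
\textbf{Federated meta-learning:}
Fallah \textit{et al.}~\cite{fallah} analyze the star topology, with a step size inversely proportional to the aggregation period. Our Lemmas~\ref{lem:noise} and~\ref{lem:var} are versions of their Lemmas~4.2--4.4. Perturbing the two factors of the meta-gradient, and comparing with the meta-gradient of the average loss, are their ideas. You \textit{et al.}~\cite{you} treat a semi-asynchronous hierarchy with full batches and one local step per round. Beikmohammadi \textit{et al.}~\cite{beik} give a short drift argument in reinforcement learning. It uses an almost sure bound on the stochastic meta-gradients, and its drift term, unlike that of $\Xi$, does not vanish with the noise and heterogeneity.

\textbf{Local and hierarchical gradient methods:}
Our other tools also have precedents. We use the virtual average of Stich~\cite{stich}, the fact that averaging cannot increase disagreement (see, e.g.,~\cite{koloskova}), and the standard descent inequality for inexact gradients (see, e.g.,~\cite{biased,page}). Recursions for unsquared distances appear in the deterministic analyses~\cite{adaptive,liu}. The closest stochastic analysis is that of J.~Wang \textit{et al.}~\cite{hsgd}, who split heterogeneity into two levels and couple two drift estimates. They assume unbiased gradients and a step size inversely proportional to the global period. In their own settings, \cite{fallah} and~\cite{hsgd} obtain better dependence on the noise than either~\cite{source} or this paper, but they do not cover the step sizes allowed in~\cite{source}.

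\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item After recalling the model (Sec.~\ref{sec:model}), we control both levels of the hierarchy with one recursion (Sec.~\ref{sec:conv}). It needs no swarm-level iterates and no separate estimate of the bias of the meta-gradient.
\item We derive a convergence bound for {\tt HN-PFL}, and deduce the bound $\Xi$ by comparing coefficients (Theorem~\ref{thm:main}). Appendices~\ref{app:noise}--\ref{app:main} contain the whole proof.
\item We show by counterexamples that the original statement needs each qualification we attach to it (Sec.~\ref{sec:nec}). These examples play no part in the convergence proof.
\end{itemize}

\section{System Model}\label{sec:model}
\noindent This section describes the losses (Sec.~\ref{ss:loss}), the algorithm (Sec.~\ref{ss:alg}), and the bound to be proved (Sec.~\ref{ss:metric}). We fix one training sequence, drop its index, and start its clock at $0$. Vectors carry the Euclidean norm and matrices the spectral norm.

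\subsection{Swarms and Loss Functions}\label{ss:loss}
There are $U$ active swarms, and swarm $u$ has a set of workers $\mathcal W_u$. Worker $j$ has a weight $p_j\ge0$, with $\sum_{j\in\mathcal W_u}p_j=1/U$. In the notation of~\cite{source}, $Up_j=\Delta_j/\overline\Delta_u$ is its share of the data processed in its swarm. Its loss $f_j$ is the mean of a per-datum loss $\widehat f(\cdot\,;x)$ over its dataset. For an inner step size $\eta_1>0$, its meta-function and meta-gradient are
\begin{equation}\label{eq:meta}
F_j(\w)=f_j\big(\w-\eta_1\nabla f_j(\w)\big),\qquad
\nabla F_j(\w)=\big(\mathbf I-\eta_1\nabla^2f_j(\w)\big)\nabla f_j\big(\w-\eta_1\nabla f_j(\w)\big).
\end{equation}
Let $\fb_u=\sum_{j\in\mathcal W_u}Up_jf_j$, $\fb=\sum_jp_jf_j$, and $\Fb=\sum_jp_jF_j$. The following is~\cite[Assumption~1]{source}, applied, as it is there, to the active swarms.

\begin{assumption}[Losses]\label{as:loss}
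For all workers $j$, swarms $u$, and points $\w$:
\begin{enumerate}
\item $f_j$ is twice continuously differentiable and bounded below, $\|\nabla f_j\|\le B$, $\nabla f_j$ is $\muG$-Lipschitz, and $\nabla^2f_j$ is $\muH$-Lipschitz.
\item For a uniformly drawn datum $x$ of worker $j$,
\[
\E\|\nabla\widehat f(\w;x)-\nabla f_j(\w)\|^2\le\sigma_j^{\mathsf G},\qquad
\E\|\nabla^2\widehat f(\w;x)-\nabla^2f_j(\w)\|^2\le\sigma_j^{\mathsf H}.
\]
\item $\sum_{j\in\mathcal W_u}Up_j\|\nabla(f_j-\fb_u)(\w)\|^2\le\gamma_u^{\mathsf G}$ and $\sum_{j\in\mathcal W_u}Up_j\|\nabla^2(f_j-\fb_u)(\w)\|^2\le\gamma_u^{\mathsf H}$.
\item $\frac1U\sum_u\|\nabla(\fb_u-\fb)(\w)\|^2\le\gamma^{\mathsf G}$ and $\frac1U\sum_u\|\nabla^2(\fb_u-\fb)(\w)\|^2\le\gamma^{\mathsf H}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Conventions implicit in~\cite{source}]\label{as:conv}
(i) $\eta_1\muG\le1$. (ii) The losses $f_j$ and weights $p_j$ are fixed during the training sequence.
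\end{assumption}

Part (i) is a hypothesis of the lemmas of~\cite{fallah} from which~\cite{source} takes its constants. Part (ii) makes $\Fb$ a single function, as the telescoping step in~\cite{source} requires. Batch sizes may still vary with time, and Remark~\ref{rem:vary} treats changing weights and datasets.

\subsection{{\tt HN-PFL} Algorithm}\label{ss:alg}
All workers start from a common point $\wb(0)$. At step $t$, worker $j$ draws three fresh independent mini-batches with replacement, of prescribed sizes $D_{j,1}(t),D_{j,2}(t),D_{j,3}(t)$. (These are written $\alpha_{j,i}(t)D_j(t)$ in~\cite{source}.) With $\widetilde f_{j,i}$ denoting the loss on batch $i$, it forms
\begin{equation}\label{eq:est}
\nabla\widetilde F_j(\w)=\big(\mathbf I-\eta_1\nabla^2\widetilde f_{j,3}(\w)\big)\nabla\widetilde f_{j,2}\big(\w-\eta_1\nabla\widetilde f_{j,1}(\w)\big),\qquad \g_j(t)=\nabla\widetilde F_j(\w_j(t)),
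\end{equation}
and moves to $\w_j(t)-\eta_2\g_j(t)$, where $\eta_2>0$. If $\tL$ divides $t+1$, the models in each swarm are then replaced by their weighted mean. If $\tau\triangleq\tL\tG$ divides $t+1$, all models are replaced by their overall weighted mean. The result is $\w_j(t+1)$. Training lasts $T=K\tau$ steps. Aggregations preserve the virtual average $\wb(t)=\sum_jp_j\w_j(t)$, so
\begin{equation}\label{eq:avg}
\wb(t+1)=\wb(t)-\eta_2\sum_jp_j\g_j(t).
\end{equation}

\subsection{Metric of Interest}\label{ss:metric}
The quantity to be bounded is
\[
\M\triangleq\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Fb(\wb(t))\|^2 .
\]
The constants of~\cite{source} are
\begin{gather*}
\muF=4\muG+\eta_1\muH B,\qquad
\gF_u=3B^2\eta_1^2\gamma_u^{\mathsf H}+192\gamma_u^{\mathsf G},\qquad
\gF=3B^2\eta_1^2\gamma^{\mathsf H}+192\gamma^{\mathsf G},\\
\sigma_j^{\mathsf F}(t)=\frac{3\eta_1^2\sigma_j^{\mathsf H}}{D_{j,3}(t)}\big(B^2+\nu_j(t)\big)+12\nu_j(t),\qquad\text{where }
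\nu_j(t)=\sigma_j^{\mathsf G}\Big(\frac1{D_{j,2}(t)}+\frac{(\muG\eta_1)^2}{D_{j,1}(t)}\Big).
\end{gather*}
We abbreviate their averages by $\gFb=\frac1U\sum_u\gF_u$, $\sigma(t)=\sum_jp_j\sigma_j^{\mathsf F}(t)$, and $\sigb=\frac1T\sum_{t=0}^{T-1}\sigma(t)$. Put $q=8+48(\eta_2\muF)^2$ and
\begin{equation}\label{eq:ups}
\Upsilon(t)=\eta_2^2\Big(16\sum_{y=1}^{\tL}\sigma(t-y)+24\gFb\Big)\frac{q^{\tL}-1}{q-1}
+\eta_2^2\Big(16\sum_{y=1}^{\tau}\sigma(t-y)+24\gF\Big)\frac{q^{\tau}-1}{q-1}.
\end{equation}
Let $\overline\Upsilon=\frac1K\sum_{k=1}^K\Upsilon(k\tau)$ and $\Fb^\star=\inf\Fb>-\infty$. The assertion of~\cite[Thm.~1]{source} is that $\M\le\Xi$ for $\eta_2<1/(6\muF)$, where
\begin{equation}\label{eq:xi}
\Xi=\frac{1}{\frac{\eta_2}2-3\eta_2^2\muF}\bigg[\frac{\Fb(\wb(0))-\Fb^\star}{T}
+\Big(\eta_2+\frac32\eta_2^2\muF\Big)\big(\sigb+(\muF)^2\overline\Upsilon\big)+3\eta_2^2\muF\gFb\bigg].
\end{equation}

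\section{Convergence Analysis of {\tt HN-PFL}}\label{sec:conv}
\noindent We first explain the argument (Sec.~\ref{ss:over}) and then state its steps (Sec.~\ref{ss:res}). Assumptions~\ref{as:loss} and~\ref{as:conv} hold throughout this section.

\subsection{Overview and Rationale}\label{ss:over}
For a family of random vectors indexed by the workers, let $\rms{X_j}=(\E\sum_jp_j\|X_j\|^2)^{1/2}$. This is an $L^2$ norm, so it obeys the triangle inequality. Define the \textit{spread} and the \textit{gradient error} by
\[
d_t=\rms{\w_j(t)-\wb(t)},\qquad e_t=\rms{\g_j(t)-\nabla F_j(\wb(t))}.
\]
The error comes from sampling and from the spread. The spread grows only through the error and the heterogeneity, since neither kind of aggregation can increase it. In formulas,
\begin{equation}\label{eq:core}
e_t\le\sqrt{\sigma(t)/3}+\muF d_t,\qquad
d_{t+1}\le d_t+\eta_2(e_t+\zeta),\qquad\text{where }\zeta\triangleq\sqrt{\gF+\gFb}.
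\end{equation}
Together these form a linear recursion, which restarts from zero at each global aggregation. By~\eqref{eq:avg}, the virtual average performs gradient descent on $\Fb$ with root mean square error at most $e_t$, and the theorem follows.

\subsection{Convergence Bounds}\label{ss:res}
Two lemmas supply the constants in~\eqref{eq:core}.

\begin{lemma}[Sampling error]\label{lem:noise}
For every $\w$, the estimator~\eqref{eq:est} at step $t$ satisfies $\E\|\nabla\widetilde F_j(\w)-\nabla F_j(\w)\|^2\le\sigma_j^{\mathsf F}(t)/3$.
\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:noise}.
\end{proof}

\begin{lemma}[Smoothness and heterogeneity]\label{lem:var}
Each $\nabla F_j$, and hence $\nabla\Fb$, is $\muF$-Lipschitz. Moreover, the meta-function $\Phi(\w)=\fb(\w-\eta_1\nabla\fb(\w))$ of the average loss satisfies $\rms{\nabla F_j(\w)-\nabla\Phi(\w)}\le\zeta$ for every $\w$.
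\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:var}.
\end{proof}

In general $\Phi\ne\Fb$. We never have to compare them, because any direction common to all workers can serve as a reference for the spread. Solving~\eqref{eq:core} produces the geometric sum
\[
R\triangleq\sum_{i=0}^{\tau-2}(1+\eta_2\muF)^i\qquad(R=0\text{ if }\tau=1).
\]

\begin{proposition}[Gradient error within a global period]\label{prop:err}
Let $(k-1)\tau\le t<k\tau$, and let $S_k=\sum_{y=1}^{\tau}\sigma(k\tau-y)$. Then
\[
e_t^2\le2\sigma(t)+2(\eta_2\muF R)^2(S_k+\zeta^2).
\]
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:err}.
\end{proof}

\begin{theorem}[Average global meta-gradient]\label{thm:main}
(a) If $\eta_2\le1/\muF$, then
\begin{equation}\label{eq:main}
\M\le\frac{2\big(\Fb(\wb(0))-\Fb^\star\big)}{\eta_2T}+2\sigb+2(\eta_2\muF R)^2\big(\tau\sigb+\gF+\gFb\big).
\end{equation}
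(b) If $\eta_2<1/(6\muF)$, then $\M\le\Xi$ holds with $\gF$ replaced by $\max\{\gF,4^{-\tau}\gFb\}$. It holds with no replacement under any one of the conditions
\begin{equation}\label{eq:cond}
\text{(i) }\ \gFb\le4^{\tau}(\gF+\tau\sigb),\qquad\text{(ii) }\ \tG\le3,\qquad\text{(iii) }\ U=1.
\end{equation}
\end{theorem}
\begin{proof}
This is shown in Appendix~\ref{app:main}.
\end{proof}

\textbf{Main takeaways.} Part (b) is~\cite[Thm.~1]{source} with the correction it requires. The constants used for the simulations in~\cite[App.~A]{source} satisfy $\gFb=\gF$, so condition (i) holds for them at all aggregation periods. Part (a) improves the dependence on $\tau$. For example, if $\eta_2\muF\tau\le1$ then $R^2\le9(\tau-1)^2$, whereas~\eqref{eq:ups} contains a factor of at least $8^{\tau-1}$ at every step size.

\begin{remark}[Changing weights and datasets]\label{rem:vary}
Suppose the weights and datasets change at local aggregations according to a prescribed schedule, with Assumption~\ref{as:loss} holding throughout. Define all quantities at step $t$ from the current weights and data, and call the current objective $\Fb_t$. The workers of a swarm agree at the moment of a change, so the change affects neither $\wb(t)$ nor $d_t$, and Proposition~\ref{prop:err} holds as proved. Only the telescoping in Appendix~\ref{app:main} is lost. Thus~\eqref{eq:main} holds with $\Fb_t$ in the definition of $\M$, and with $\sum_t\E[\Fb_t(\wb(t))-\Fb_t(\wb(t+1))]$ in place of $\Fb(\wb(0))-\Fb^\star$.
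\end{remark}

\section{Necessity of the Correction}\label{sec:nec}
\noindent Theorem~\ref{thm:main}(b) differs from the statement in~\cite{source} by the floor on $\gF$ and by making Assumption~\ref{as:conv} explicit. We now show that these qualifications cannot be removed.

\begin{proposition}[Counterexamples]\label{prop:counter}
In each of the following situations there is a one-dimensional instance that satisfies Assumption~\ref{as:loss} and $\eta_2<1/(6\muF)$, but has $\M>\Xi$:
\begin{enumerate}
\item Assumption~\ref{as:conv} holds, and $\gF$ is either left unchanged or replaced by $\max\{\gF,9^{-\tau}\gFb\}$;
\item $U=1$ and only Assumption~\ref{as:conv}(i) is dropped;
\item $U=1$ and only Assumption~\ref{as:conv}(ii) is dropped, with $\M$ measured on the current objective.
\end{enumerate}
\end{proposition}
\begin{proof}
The instances are constructed in Appendix~\ref{app:counter}.
\end{proof}

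In the first instance, two swarms have the same average loss and start at one of its maxima. One swarm stays there. An arbitrarily small difference between the workers of the other swarm sends it to a neighboring minimum, and the average of the two models settles on the slope in between. Hence the coefficient of $\gFb$ in a bound of this form must depend on $\tG$, and in $\Xi$ it does not.

\section{Conclusion and Future Work}
\noindent We proved the convergence bound for {\tt HN-PFL} from one recursion and one descent inequality. The original constants remain valid once the inter-swarm variability is given an exponentially small floor. A floor of $4^{-\tau}\gFb$ suffices and one of $9^{-\tau}\gFb$ does not; we have not determined the best base. It would also be of interest to use~\eqref{eq:main} in the resource allocation problem of~\cite{source}, since it penalizes long aggregation periods much less than $\Xi$ does.

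\appendices

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
Suppress $t$. Write the meta-gradient~\eqref{eq:meta} as a matrix times a vector, $Av$, and its estimate~\eqref{eq:est} as $\widetilde A\widetilde v$. Then $\|A\|\le1+\eta_1\muG\le2$.

Given the first batch, $\widetilde v$ has mean $m=\nabla f_j(\w-\eta_1\nabla\widetilde f_{j,1}(\w))$ and variance at most $\sigma_j^{\mathsf G}/D_{j,2}$. Also $\|m\|\le B$, and $\E\|m-v\|^2\le(\muG\eta_1)^2\sigma_j^{\mathsf G}/D_{j,1}$ because $\nabla f_j$ is $\muG$-Lipschitz. Hence
\[
\E\|\widetilde v-v\|^2\le\nu_j,\qquad\E\|\widetilde v\|^2\le B^2+\nu_j.
\]
Given the first two batches, $A(\widetilde v-v)$ is fixed, while $(\widetilde A-A)\widetilde v$ is a mean of $D_{j,3}$ independent centered vectors, each with second moment at most $\eta_1^2\sigma_j^{\mathsf H}\|\widetilde v\|^2$. Therefore
\[
\E\|\widetilde A\widetilde v-Av\|^2=\E\|(\widetilde A-A)\widetilde v\|^2+\E\|A(\widetilde v-v)\|^2
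\le\frac{\eta_1^2\sigma_j^{\mathsf H}}{D_{j,3}}(B^2+\nu_j)+4\nu_j=\frac{\sigma_j^{\mathsf F}}3.
\]

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
If $\|A\|\le2$ and $\|v'\|\le B$, the same decomposition gives
\begin{equation}\label{eq:prod}
\|Av-A'v'\|=\|(A-A')v'+A(v-v')\|\le B\|A-A'\|+2\|v-v'\|.
\end{equation}
The map $\w\mapsto\w-\eta_1\nabla f_j(\w)$ is $2$-Lipschitz, so~\eqref{eq:prod} yields $\|\nabla F_j(\w)-\nabla F_j(\w')\|\le(B\eta_1\muH+4\muG)\|\w-\w'\|$.

Next let $h_j=f_j-\fb$ and $\mathbf y=\w-\eta_1\nabla\fb(\w)$. The vector factors of $\nabla F_j(\w)$ and $\nabla\Phi(\w)$ are $\nabla f_j(\mathbf y-\eta_1\nabla h_j(\w))$ and $\nabla f_j(\mathbf y)-\nabla h_j(\mathbf y)$. By~\eqref{eq:prod} and $\eta_1\muG\le1$,
\[
\|\nabla F_j(\w)-\nabla\Phi(\w)\|\le B\eta_1\|\nabla^2h_j(\w)\|+2\|\nabla h_j(\w)\|+2\|\nabla h_j(\mathbf y)\|.
\]
Split $h_j=(f_j-\fb_u)+(\fb_u-\fb)$. As $\mathbf y$ does not depend on $j$, items 3 and 4 of Assumption~\ref{as:loss} apply at both $\w$ and $\mathbf y$. With $\overline\gamma^{\mathsf G},\overline\gamma^{\mathsf H}$ denoting the means of $\gamma_u^{\mathsf G},\gamma_u^{\mathsf H}$ over $u$, the triangle inequality gives
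\[
\rms{\nabla F_j(\w)-\nabla\Phi(\w)}\le B\eta_1\sqrt{\overline\gamma^{\mathsf H}}+B\eta_1\sqrt{\gamma^{\mathsf H}}+4\sqrt{\overline\gamma^{\mathsf G}}+4\sqrt{\gamma^{\mathsf G}}.
\]
By Cauchy--Schwarz, the square of the right side is at most $(\frac13+\frac13+\frac1{12}+\frac1{12})(\gFb+\gF)\le\zeta^2$.

\section{Proof of Proposition~\ref{prop:err}}\label{app:err}
Lemma~\ref{lem:noise}, applied conditionally on the past, and the smoothness in Lemma~\ref{lem:var} give
\[
e_t\le\rms{\g_j(t)-\nabla F_j(\w_j(t))}+\rms{\nabla F_j(\w_j(t))-\nabla F_j(\wb(t))}\le\sqrt{\sigma(t)/3}+\muF d_t .
\]
Let $\mathbf z=\wb(t)-\eta_2\nabla\Phi(\wb(t))$. The weighted mean minimizes the weighted mean square distance to the models, and by Jensen's inequality an aggregation cannot increase their weighted mean square distance to $\mathbf z$. Using these two facts and then Lemma~\ref{lem:var},
\begin{align*}
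d_{t+1}&\le\rms{\w_j(t+1)-\mathbf z}\le\rms{\w_j(t)-\eta_2\g_j(t)-\mathbf z}\\
&\le d_t+\eta_2\rms{\g_j(t)-\nabla\Phi(\wb(t))}\le d_t+\eta_2(e_t+\zeta).
\end{align*}
This proves~\eqref{eq:core}. Within the $k$-th global period we thus have $d_{t+1}\le(1+\eta_2\muF)d_t+\eta_2(\sqrt{S_k/3}+\zeta)$, starting from $d_{(k-1)\tau}=0$. At most $\tau-1$ steps lead to time $t$, so $d_t\le\eta_2R(\sqrt{S_k/3}+\zeta)$ and
\[
e_t\le\sqrt{\sigma(t)/3}+\eta_2\muF R\big(\sqrt{S_k/3}+\zeta\big).
\]
The claim follows by Cauchy--Schwarz, since $\frac13+\frac13+1\le2$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textit{(a)} Since $\nabla\Fb$ is $\muF$-Lipschitz and $\eta_2\muF\le1$, all vectors $\w,\g$ satisfy
\[
\Fb(\w-\eta_2\g)-\Fb(\w)\le-\eta_2\langle\nabla\Fb(\w),\g\rangle+\frac{\eta_2}2\|\g\|^2
=\frac{\eta_2}2\Big(\|\g-\nabla\Fb(\w)\|^2-\|\nabla\Fb(\w)\|^2\Big).
\]
Take $\w=\wb(t)$ and $\g=\sum_jp_j\g_j(t)$. Jensen's inequality gives $\E\|\g-\nabla\Fb(\w)\|^2\le e_t^2$, so by~\eqref{eq:avg},
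\[
\E\|\nabla\Fb(\wb(t))\|^2\le\frac2{\eta_2}\E\big[\Fb(\wb(t))-\Fb(\wb(t+1))\big]+e_t^2 .
\]
Average over $t$. The first term telescopes, and Proposition~\ref{prop:err} with $\frac1K\sum_kS_k=\tau\sigb$ gives~\eqref{eq:main}.

\textit{(b)} It remains to compare coefficients. Put $\Gamma=\gF+\tau\sigb$. From~\eqref{eq:xi}, \eqref{eq:ups}, and $(q^n-1)/(q-1)\ge8^{n-1}$,
\[
\Xi\ge\frac{2\big(\Fb(\wb(0))-\Fb^\star\big)}{\eta_2T}+2\sigb+2(\muF)^2\overline\Upsilon,\qquad
\overline\Upsilon\ge\eta_2^2\big(2\cdot8^{\tau}\Gamma+3\cdot8^{\tL}\gFb\big).
\]
Since $1+\eta_2\muF\le7/6$, Cauchy--Schwarz gives $R^2\le\big(\sum_{i=0}^{\tau-2}2^i\big)\sum_{i\ge0}(49/72)^i\le\frac85\,2^\tau$. By (a), it therefore suffices that
\[
\tfrac85\,2^\tau(\Gamma+\gFb)\le2\cdot8^{\tau}\Gamma+3\cdot8^{\tL}\gFb .
\]
Under (i), the left side is at most $\frac85(2^\tau+8^\tau)\Gamma\le2\cdot8^\tau\Gamma$. Under (ii), $2^\tau\le8^{\tL}$, and the inequality holds term by term. Under (iii), global aggregations have no effect, so (a) holds with $\tL$ in place of $\tau$. We may then replace $2^\tau$ on the left by $2^{\tL}$, and again compare term by term.

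Finally, Assumption~\ref{as:loss} remains true when $\gamma^{\mathsf G}$ is increased. We can therefore always raise $\gF$ to $\max\{\gF,4^{-\tau}\gFb\}$, after which (i) holds.

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
In all three instances each worker's dataset consists of copies of one datum, so $\sigma_j^{\mathsf G}=\sigma_j^{\mathsf H}=0$. For $\eta_1=\frac12$, the meta-function of $\cos w$ is $\Phi(w)=\cos(w+\frac12\sin w)$. Its derivative vanishes exactly on $\pi\mathbb Z$, is negative on $(0,\pi)$, and is positive on $(\pi,2\pi)$. Also $\Phi''(0)=-\frac94$ and $\Phi'(\pi/2)=-\cos\frac12$.

\textbf{1) The floor on $\gF$.} Let $0<\epsilon\le\frac12$. Swarm 1 has two equally weighted workers with losses
\[
f_\pm(w)=\cos w\pm\epsilon(\sin w-\cos w),
\]
and every worker of swarm 2 has loss $\cos w$. Assumption~\ref{as:loss} holds with $B=\muG=\muH=2$, $\gamma_1^{\mathsf G}=\gamma_1^{\mathsf H}=2\epsilon^2$, and all other variability constants zero. Start at $0$, and take $\eta_1=\frac12$, $\eta_2=\frac1{100}$, $\tL=1$, and $\tG=T$. Then $\muF=10$, $q=8.48$, $\gF=0$, and $\gFb=195\epsilon^2$. Since $|\Fb|\le2$, substitution in~\eqref{eq:xi} gives
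\begin{equation}\label{eq:small}
\Xi\le2000/T+562\epsilon^2 .
\end{equation}
Replacing $\gF$ by $9^{-T}\gFb$ adds only $O((8.48/9)^T)$.

Before time $T$, swarm 2 stays at $0$, and swarm 1 runs gradient descent on $\Fb_1=(F_++F_-)/2$. Put $a=\epsilon/2$, $b=\sin a+\epsilon\cos a$, and $c=\epsilon\sin a$, all positive. By~\eqref{eq:meta},
\[
F_\pm'(0)=\big(\tfrac32\mp a\big)(\pm b-c),\qquad\text{so}\qquad\Fb_1'(0)=-\tfrac32c-ab<0 .
\]
In particular, the two swarms have different meta-gradients although $\gF=0$, contrary to~\cite[Lemma~2]{source}.

The function $\Fb_1$ is smooth in $(w,\epsilon)$ and periodic in $w$. As $\epsilon\to0$, it therefore tends to $\Phi$ uniformly, together with its first two derivatives. Fix $\delta\in(0,\pi)$ with $\Phi''<0$ on $[0,\delta]$. For small $\epsilon$, $\Fb_1'$ is decreasing, and hence negative, on $[0,\delta]$. The signs of $\Phi'$ on $[\delta,2\pi)$ then show that $\Fb_1'$ has a first positive zero $z_\epsilon$, and that $z_\epsilon\to\pi$.

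The map $w\mapsto w-\eta_2\Fb_1'(w)$ is increasing because $\eta_2\muF<1$. It fixes $z_\epsilon$ and moves every point of $[0,z_\epsilon)$ to the right, so its iterates from $0$ increase to $z_\epsilon$. Consequently
\[
\lim_{T\to\infty}\M=\Fb'(z_\epsilon/2)^2,\qquad
\lim_{\epsilon\to0}\Fb'(z_\epsilon/2)^2=\Phi'(\pi/2)^2=\cos^2\tfrac12>\tfrac34 .
\]
In view of~\eqref{eq:small}, choosing $\epsilon$ small and then $T$ large gives $\M>\Xi$, with or without the floor $9^{-\tau}\gFb$.

\textbf{2) The inner step size.} Take one worker with loss $\cos w$, and let $B=\muG=\muH=1$, $\eta_1=20$, $\eta_2=\frac1{150}$, and $\tau=1$. Then $\muF=24$ and $\Xi=O(1/T)$. The meta-function satisfies $F(\pi+x)=-\cos(x-20\sin x)$, which is even in $x$, and $\eta_2F''(\pi)=\frac{361}{150}>2$. Thus $\eta_2F'(\pi+x)-2x$ is positive for small $x>0$ and negative for large $x$, so it has a zero $x_0>0$. Started at $\pi+x_0$, the iterates alternate between $\pi+x_0$ and $\pi-x_0$. Hence $\M=(2x_0/\eta_2)^2$ for every $T$, and this exceeds $\Xi$ for large $T$.

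\textbf{3) The fixed objective.} Take one swarm of two workers with losses $\cos w$ and $\sin w$, and let $B=\muG=\muH=1$, $\eta_1=\frac12$, and $\tau=1$. Choose the batch sizes so that the weights alternate between $(\frac34,\frac14)$ and $(\frac14,\frac34)$, and call the resulting objectives $G_0$ and $G_1$. The workers' meta-gradients $\Phi'(w)$ and $\Phi'(w-\pi/2)$ have no common zero, so neither do $G_0'$ and $G_1'$. By periodicity, $G_0'(w)^2+G_1'(w)^2\ge\kappa$ for some $\kappa>0$ and all $w$. These derivatives are bounded and Lipschitz, and consecutive iterates differ by $O(\eta_2)$. Hence $\M\ge\kappa/4$ for all sufficiently small $\eta_2$ and all even $T$. On the other hand, $\Xi=O(\eta_2+1/(\eta_2T))$, which is below $\kappa/4$ if we choose $\eta_2$ small and then $T$ large.

\end{document}
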